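# The Minimum Energy of Learning a Dense Layer over a Wireless Network: A Converse and a Matching Quantized Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy-efficient designs for federated learning (FL) fix a training algorithm and a processor, and then tune precision levels and schedules. They leave open how much energy the learning task itself requires. In this paper, that question is answered up to constant factors for a dense layer with $a$ inputs and $b\le a$ outputs, learned from $D\gg a$ Gaussian samples to within a constant factor of the best statistical accuracy. Devices compute on chips of dimension $\nu\in\{2,3\}$, where moving a bit costs its travel distance. A radio bit costs $\tau$, and the base station computes for free. The algorithm, number formats, chip layout, and number of rounds are arbitrary, provided that the schedule is independent of the data and each data entry is fetched once, after which it may be stored. The minimum energy is shown to be of order $Da\min\{b^{2/\nu},\tau\}$, plus an explicit uplink term. On planar chips with $\tau\ge b$, the first term equals the number of multiply-accumulate operations in one training epoch, and no algorithm in the model improves on its order. On three-dimensional chips it is smaller by a factor $b^{1/3}$. The converse rests on a Fisher information inequality for arbitrarily partitioned data. It is matched by a one-round quantized design whose computing energy per sample does not grow as the target error decreases.

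## I. Introduction

Federated learning (FL) moves training onto battery-powered devices, which spend energy on arithmetic, memory traffic, and transmission. Computing energy is usually estimated by counting multiply-accumulate (MAC) operations and pricing each according to its precision. Such an estimate describes one implementation. A learner could instead use fast matrix multiplication, sketching, coded arithmetic, or an estimator that never forms a gradient. It could also hand work to the base station (BS). To know how green FL can become, one needs a lower bound that covers all these choices.

Existing energy studies optimize a given algorithm. The work in [2] allocates computing and radio resources, and the work in [3] selects the numbers of devices and local iterations. The authors of [4] compare the footprints of federated and centralized training. Our starting point is the framework of Kim, Saad, Mozaffari, and Debbah [1], which couples a target accuracy $\epsilon$ to the energy of a two-dimensional chip and a wireless uplink. For $d$ weights, their analysis calls for a precision of $n\gtrsim\frac12\log_2(d/\epsilon)$ bits, and each quantized MAC costs energy proportional to $n^\alpha$ with $1<\alpha<2$. However, none of [1]–[4] bounds the energy of other learning algorithms.

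Lower bounds are known for two related problems. The first is computing a prescribed function. Area-time and memory-traffic bounds go back to [5]–[7]. Grover [8] introduced the bit-distance measure called information friction and applied it to coding, and [9] extended it to three dimensions. The work in [10] shows that an exact $b\times b$ matrix product takes energy $\Theta(b^3)$ on a planar grid with a prescribed input layout. These results do not bound learning, because a learner need not compute any particular product, and its output is much shorter than its input.

The second problem is estimation with limited communication. Fisher information methods were developed in [11]. Correlations and covariances with features split among agents were studied in [12]–[14]. In these works the split of the data is given, and local computation is free. On a chip, the designer chooses where and when each scalar enters, and local computation is the resource to be bounded.

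The main contribution of this paper is an order-exact characterization of the combined computing and radio energy of learning a Gaussian dense layer. To our knowledge, it is the first such result for a learning task. It holds for data-independent schedules, data fetched once, a small target error, and a dataset within a constant factor of the necessary size. In this setting:

- We prove that a learner must either use a constant number of radio bits per data entry, or spend energy of order $b^{2/\nu}$ per entry on its chips. This remains true if arbitrary functions of arbitrarily many bits cost only the movement of their operands.
- We bound the Fisher information in any interactive protocol whose players hold small, arbitrary sets of data entries. This inequality is the main technical step.
- We give a design that meets the bound with no logarithmic loss. It uses one-bit data, operations on three bits at a time, and one communication round.
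- We locate the radio price at which training on the devices becomes cheaper than uploading quantized data.

Section II describes the model. Section III presents the converse and the design. Section IV draws the consequences, and Section V concludes.

**Table I: Main notation.**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $N$ | Number of devices | $\nu$ | Chip dimension |
| $D$ | Total number of samples | $\mathcal E_c$ | Computing energy |
| $a,\ b$ | Layer inputs and outputs | $B,\ B_u$ | All radio bits, uplink bits |
| $d=ab$ | Number of weights | $\tau$ | Energy per radio bit |
| $\epsilon$ | Target error | $\kappa$ | Upper bound on $\epsilon D/a$ |

The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## II. System Model

### A. Learning model

Each of $N$ devices holds $D/N$ samples. All samples are independent and follow

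$$
y_l=\frac{1}{\sqrt a}Wx_l+z_l,\qquad x_l\sim\mathcal N(0,\mathbf I_a),\quad z_l\sim\mathcal N(0,\mathbf I_b), \tag{1}
$$

where $x_l$ and $z_l$ are independent and $1\le b\le a$. As in [1], the weights lie in $[-1,1]$. The BS must output $\hat W$ such that

$$
\sup_{W\in[-1,1]^{b\times a}}\ \frac1d\,\mathbb E\|\hat W-W\|_F^2\le\epsilon. \tag{2}
$$

The error in (2) equals the excess squared loss per output.

The *entries* of the dataset are the scalars $x_{lj}$ and $y_{li}$. All results, with accuracy measured by (2), also hold if the devices observe only $\mathrm{ReLU}(y_{li})$, or only the binary labels $\mathrm{sgn}(y_{li})$. This is because the converse allows any function to be applied to an entry, while the design uses only signs.

### B. Computing and transmission model

*1) Computing model:* Each device has a chip with a one-bit cell, initially zero, at every point of $\mathbb Z^\nu$, where $\nu\in\{2,3\}$. The cells represent all working storage.

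An *operation* names distinct cells $u_1,\dots,u_\ell$ of one chip and at most one entry of that device. It overwrites these cells with an arbitrary measurable function of their contents and of the entry. Its energy is

$$
\sum_{i=1}^{\ell}\big(1+\|u_i-u_1\|_1\big). \tag{3}
$$

This is a version of the bit-distance cost of [8], [10]. Each entry is named by at most one operation. Thus, an entry is delivered at any place and time without a distance charge, but whatever is needed from it later must be kept in cells.

*2) Transmission model:* An *upload* sends the content of one cell to the BS. A *download* overwrites one cell with any function of the bits uploaded so far. Each costs $\tau\ge1$, wherever the cell lies. The BS has free computation and memory. Free downloads are discussed in Section IV.

A *program* is a finite sequence of operations, uploads, and downloads, followed by a rule that computes $\hat W$ from the uploaded bits. The program may be drawn at random, independently of the data. We write $\mathcal E_c$ for the expected energy of all operations, $B$ for the expected number of radio bits, and $B_u$ for the expected number of uploads.

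## III. Minimum-Energy Federated Learning

We seek

$$
\mathcal E^*=\inf\{\mathcal E_c+\tau B:\ \text{the program satisfies (2)}\}. \tag{4}
$$

For small $\epsilon$, even an unconstrained learner needs $D\ge a/(2\epsilon)$, as shown in Appendix D. We study datasets that exceed this size by a bounded factor.

**Assumption 1.** For some $\kappa\ge1$, we have $D\le\kappa a/\epsilon$ and $\epsilon\le c_0/\kappa^2$, where $c_0$ is a sufficiently small absolute constant.

**Theorem 1.** *Under Assumption 1, every program of Section II that satisfies (2) obeys*

$$
\min\Big\{B,\ \frac abB_u\Big\}+\frac{\mathcal E_c}{(1+b/\kappa)^{2/\nu}}\ \ge\ c\,\frac{a^2}{\epsilon}, \tag{5}
$$

$$
B_u\ \ge\ c\Big[\min\Big\{\frac{Nd}{\kappa},\frac{a^2}{\epsilon}\Big\}+d\log\frac1\epsilon\Big]. \tag{6}
$$

*Proof:* See the Appendix. ∎

For constant $\kappa$, the right side of (5) is proportional to the number of entries. The intuition is that a region with far fewer than $b^2$ cells cannot accumulate the correlations between its inputs and all $b$ outputs. It must therefore exchange a constant number of bits per entry with its surroundings. Those bits either use the radio or travel a distance of order $b^{2/\nu}$.

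We next construct a matching program. Ordinary accumulators would lose logarithmic factors, since their word lengths grow with $b$ and $D$. The next two subsections remove that growth.

### A. One-bit data and unbiased wrap-around

Let $\mu_{ij}=\mathbb E[\mathrm{sgn}(y_{li})\,\mathrm{sgn}(x_{lj})]$. It suffices to estimate this matrix.

**Lemma 1.** *We have $|\mu_{ij}|\le a^{-1/2}$. From any $\hat\mu$, the BS can form $\hat W$ with $\|\hat W-W\|_F^2\le2\pi^2a\|\hat\mu-\mu\|_F^2$.*

*Proof:* Let $\theta_i$ be row $i$ of $W/\sqrt a$, so $\|\theta_i\|\le1$. The correlations of $y_{li}$ with the inputs form the vector $\varrho_i=\theta_i/\sqrt{1+\|\theta_i\|^2}$, whose norm is at most $1/\sqrt2$. The arcsine law gives $\mu_{ij}=\frac2\pi\arcsin\varrho_{ij}$. Hence $|\mu_{ij}|\le|\varrho_{ij}|\le a^{-1/2}$.

The BS computes $\sin(\pi\hat\mu/2)$ entrywise, projects each row onto the ball of radius $1/\sqrt2$, and applies $\varrho\mapsto\sqrt a\,\varrho/\sqrt{1-\|\varrho\|^2}$. These maps send $\mu$ to $W$. Their Lipschitz constants are $\pi/2$, $1$, and $2\sqrt{2a}$. ∎

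Keeping only the low bits of an integer introduces bias. We remove it with the randomized telescoping idea of [15]. For an integer $v$, let $[v]_h$ be its residue modulo $2^h$ in $[-2^{h-1},2^{h-1})$, so $[v]_0=0$. A *random level* is an integer $H\ge1$ with $\Pr(H\ge h)=2^{1-h}$. Define

$$
U_H(v)=\sum_{h=1}^{H}2^{h-1}\big([v]_h-[v]_{h-1}\big). \tag{7}
$$

**Lemma 2.** *The integer $U_H(v)$ depends only on $H$ and $v\bmod 2^H$. Moreover, $\mathbb E\,U_H(v)=v$ and $|U_H(v)|\le\min\{4^H,6v^2\}$.*

*Proof:* The first claim is immediate. The expectation telescopes to $\lim_h[v]_h=v$. Each difference in (7) lies in $\{0,\pm2^{h-1}\}$, and it vanishes unless $2^{h-1}\le2|v|$. Summing $4^{h-1}$ over the remaining $h$ gives both bounds. ∎

### B. Quantized fast matrix multiplication

Let $Q(\cdot)$ denote unbiased stochastic rounding to an adjacent integer, applied entrywise with fresh coins. For an integer $v$, we obtain $Q(2^{-g}v)$ by adding a uniform $g$-bit integer to $v$ and dropping the lowest $g$ bits.

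Cut each chip into parallel *slabs* of thickness $\lceil b^{2/\nu}\rceil$. Choose one base point in each slab, equally spaced along a perpendicular line. Number the cells of each slab by distance from its base point. The first $n$ cells lie within distance

$$
Cn^{1/\nu}(1+n/b^2) \tag{8}
$$

of that point. Indeed, the slab contains a cube with at least $n$ cells when $n\le b^2$, and for larger $n$ we can stack cubes of full thickness. Put $e_b=b^{2+2/\nu}$.

**Lemma 3.** *There is a number $\lambda\in[b^{-1/2},2b^{-1/2})$ and a rule that assigns to $A,A'\in\{0,\pm1\}^{b\times b}$ a random integer matrix $V$ such that, entrywise,*

$$
\mathbb EV=\lambda AA',\qquad |V-\lambda AA'|\le2 .
$$

*For every $h\ge1$, operations on at most three cells compute $V\bmod2^h$ within the first $Chb^2$ cells of a slab, with energy at most $Ch^4e_b$.*

*Proof:* Fix integers $t\ge2$, $\Delta\ge1$, and $R<t^{2+2/\nu}$, together with an identity for $t\times t$ block matrices,

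$$
\Delta\,(AA')_{uv}=\sum_{i=1}^R\gamma_{uvi}A_iA_i' .
$$

Here the $\gamma_{uvi}$ are integers, and $A_i$ and $A_i'$ are integer combinations of the blocks of $A$ and $A'$, respectively. For $\nu=2$, Strassen's identity [17] has $t=2$ and $R=7$. For $\nu=3$, such an identity exists because the exponent of matrix multiplication over $\mathbb Q$ is below $2.55<8/3$ [18]. The factor $\Delta$ clears denominators.

Fix an integer $g$ with $2^g\ge2\max_{u,v}\sum_i|\gamma_{uvi}|$. Pad the matrices with zeros to size $t^K$, where $b\le t^K<tb$. Set $\lambda_K=2^e$ and $\lambda_k=\Delta2^{-g}\lambda_{k+1}$. Choose the integer $e$ so that $\lambda=\lambda_0$ lies in the stated interval. Then $|e|\le C(K+1)$.

We define $V$ recursively. A call at depth $K$ has scalar inputs and returns $Q(\lambda_KAA')$. A call at depth $k<K$ obtains $V_i$ from a call on $(A_i,A_i')$ and returns the blocks

$$
V_{uv}=Q\Big(2^{-g}\sum_i\gamma_{uvi}V_i\Big). \tag{9}
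$$

By backward induction, the result at depth $k$ has mean $\lambda_kAA'$ and error at most $1+\frac12\cdot2=2$.

Given the coins, (9) modulo $2^{h+gk}$ depends only on the $V_i$ modulo $2^{h+g(k+1)}$. We keep only these residues. The inputs at depth $k$ have $O(k+1)$ bits. A call at that depth therefore needs a frame of $F_k=Ct^{2(K-k)}(h+k)$ cells, and at most $C(h+k)F_k$ operations outside its subcalls.

Run the subcalls one after another, with deeper frames nearer the base point, as in hierarchical memory models [19]. A call at depth $k$ then stays within the first $\sum_{k'\ge k}F_{k'}\le CF_k$ cells. By (8), each of its operations costs at most $C(h+k)F_k^{1/\nu}$. The total energy is at most

$$
C\sum_{k}R^k(h+k)^2F_k^{1+1/\nu}\le Ce_b\sum_{k\ge0}\Big(\frac{R}{t^{2+2/\nu}}\Big)^k(h+k)^4\le Ch^4e_b .\qquad∎
$$

The words that travel far are short, and the long words deep in the recursion travel only a short distance.

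### C. The one-round design

Suppose $D/N\ge b$. Let $M$ be the largest power of two with $Mb\le D/N$. Let $\omega$ be the power of two in $[\sqrt M,2\sqrt M)$, and put $\beta=M\lambda b/\omega$. Then

$$
\tfrac13\sqrt{D/N}\le\beta\le2\sqrt{D/N}. \tag{10}
$$

All random levels below are independent. Steps 4 and 5 use modulo quantization with side information, as in [16].

> **Algorithm 1: One-round quantized learning**
>
> 1. Each device splits the inputs into $\lceil a/b\rceil$ groups of size $b$, padding with zeros, and assigns one slab to each group.
> 2. For each of $M$ batches of $b$ samples, it draws a level $H$. The output signs are copied from slab to slab. Each slab fetches its input signs, applies Lemma 3 with $h=H$ to the $b\times b$ matrix of sign correlations, and forms $U_H(V)$ entrywise.
> 3. The $M$ results are added along a balanced binary tree. Device $k$ obtains a sum $S_k\in\mathbb Z^{b\times a}$ and sets $G_k=Q(S_k/\omega)$.
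> 4. Device 1 uploads $G_0$, which is $G_1$ clipped to $\pm\lceil\beta/\sqrt a\rceil$. Each device $k$ uploads $G_k\bmod2^{H_k'}$ for a level $H_k'$.
> 5. The BS forms $\hat G_k=G_0+U_{H_k'}(G_k-G_0)$ and $\hat\mu=(N\beta)^{-1}\sum_{k=1}^N\hat G_k$, and applies Lemma 1.

**Theorem 2.** *If $D\ge2a$ and $D/N\ge b$, Algorithm 1 satisfies (2) for model (1) with $\epsilon=Ca/D$. It uses operations on at most three cells and no downloads, and*

$$
\mathcal E_c\le C\,Da\,b^{2/\nu},\qquad B\le Cd\big(N+\log(D/a)\big).
$$

*Proof:* We first bound the error. Fix a position $(i,j)$ and omit it from the notation.

In one batch, $V$ is within $2$ of $\lambda$ times a sum of $b$ independent signs. Its mean is $\lambda b\mu$, and $|\lambda b\mu|\le2$ by Lemma 1. Hoeffding's inequality gives $\mathbb EV^8\le C$. By Lemma 2, $U_H(V)$ has mean $\lambda b\mu$ and a bounded fourth moment. Since the batches are independent, $G_1,\dots,G_N$ are independent and

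$$
\mathbb EG_k=\beta\mu,\qquad\mathbb E(G_k-\beta\mu)^4\le C .
$$

The clipping interval contains $\beta\mu$, so $\mathbb E(G_k-G_0)^4\le C$ as well. Given all the $G_k$, the errors $\hat G_k-G_k$ are independent and centered, with variances at most $36(G_k-G_0)^4$. By (10),

$$
\mathbb E(\hat\mu-\mu)^2\le \frac{C}{N\beta^2}\le \frac CD .
$$

Lemma 1 gives the stated accuracy. The bound on $B$ follows from $\mathbb EH_k'=2$ and (10).

We now bound the energy of one slab. All slabs of a device traverse the summation tree together, depth first. For a node at height $j$, let $n$ be $j$ plus the largest level among its leaves. By Lemma 2, the entries of its sum have $O(n)$ bits.

For a suitable constant $C_1$, the node can be evaluated within the first $C_1(j+1)nb^2$ cells. At a leaf this follows from Lemma 3. At any other node, evaluate the left child and move its result just past the first $C_1jnb^2$ cells. Then evaluate the right child and add the two results.

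Apart from its children and the product of Lemma 3, a node needs at most $Cn^2b^2$ operations. This count includes fetching, copying, and evaluating (7) at a leaf, and rounding and clipping at the root. By (8) and Lemma 3, the node costs at most $Cn^5e_b$, excluding its children.

A union bound over its $2^j$ levels gives $\mathbb En^5\le C(j+1)^5$. There are $M2^{-j}$ nodes at height $j$, so a slab costs at most $CMe_b$ in expectation. Multiplying by $N\lceil a/b\rceil$ gives $\mathcal E_c\le CDa\,b^{2/\nu}$. ∎

## IV. The Energy Law and Design Insights

**Corollary 1.** *There is an absolute constant $\kappa_0$ such that, in the model of Section II, under Assumption 1 and for $D\ge\kappa_0a/\epsilon$,*

$$
\boxed{\ \mathcal E^*\ \asymp\ Da\,\min\{b^{2/\nu},\tau\}\ +\ \tau\min\{Nd,\,Da\}\ +\ \tau d\log\frac1\epsilon\ } \tag{11}
$$

*The implied constants depend only on $\kappa$. The same law holds with free downloads if $a=b$ or $\tau\ge a$.*

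*Proof:* Since $a^2/\epsilon\ge Da/\kappa$, the lower bound follows from Theorem 1. With free downloads, use the term $(a/b)B_u$ in (5). This replaces $\tau$ by $\tau b/a$ in the first minimum of (11), which changes nothing in the two stated cases.

For the upper bound, suppose first that $\tau\le b^{2/\nu}$ or $D/N<b$. The devices upload the sign of every entry, at cost at most $4\tau Da$. The empirical sign correlations have variance at most $1/D$, so Lemma 1 gives (2). In the remaining case, apply Theorem 2. ∎

The following observations concern the setting of Corollary 1.

*The MAC count is a true limit on planar chips.* For $\nu=2$ and $\tau\ge b$, the first term of (11) is $Dd$, the order of the number of MACs in one epoch. Fast matrix multiplication, sketching, and interaction with the BS cannot reduce this order. The same holds for a single chip that leaves its trained model in $o(a^2/\epsilon)$ prescribed cells. To see this, append uploads of those cells and apply (5).

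*The precision factor is avoidable.* A method that executes $\Omega(Dd)$ MACs on $n$-bit operands spends $\Omega(nDd)$ by (3). At the precision required by the analysis in [1], this exceeds the computing energy of Algorithm 1 by a factor of order at least $\log(d/\epsilon)$.

*A third dimension gives a polynomial saving.* For $\nu=3$, the computing term is $Dd/b^{1/3}$. Any method that performs all the MACs of an epoch misses it by a factor of order at least $b^{1/3}$.

*FL pays off above a threshold.* If $\tau\le b^{2/\nu}$, uploading one bit per entry is already order-optimal. Training on the devices is cheaper than this by an unbounded factor when $\tau/b^{2/\nu}$, $D/(Nb)$, and $1/\epsilon$ all grow. The threshold is the energy needed to move a bit across an array of $b^2$ cells.

*Energy and rounds need not conflict.* The order of (11) is attained in one round. For this task, the two objectives considered in [1] can be minimized simultaneously up to a constant factor.

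## V. Conclusion

We have determined the order of the energy needed to learn a Gaussian dense layer to near-optimal statistical accuracy, over all programs with data-independent schedules that fetch each entry once. The converse uses no complexity assumption, and a one-round quantized design attains it.

The converse weakens polynomially in $\kappa$, so we have not settled whether a large surplus of data can save energy. Data-dependent schedules and deep networks are not covered. The design relies on the Gaussian input law, and its constants are large, especially for $\nu=3$. Latency, leakage, and control circuitry lie outside the energy model.

## Appendix

### A. Protocols and preliminary facts

Let $X$, $Y$, and $Z$ be the matrices with rows $x_l$, $y_l$, and $z_l$. Mutual information is measured in nats.

In a *protocol*, the entries are partitioned among finitely many players, some of whom may hold none. Player $p$ holds the parts $X_p$ and $Y_p$. The players send $L$ bits in a fixed order, each with a fixed sender. Of these, $L_0$ are *public* and are seen by everyone. Each other bit is *private* and has one fixed receiver. A bit is a function of its sender's entries and of the bits that the sender has seen. Let $\Pi$ denote all bits, $\Pi_0$ the public bits, and $\Pi_p$ the bits sent or seen by $p$.

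An event $\{\Pi=\pi\}$ is an intersection of one condition per player. The condition for $p$ involves only its entries and $\pi_p$. When the entries are independent, this standard rectangle property has two consequences.

- **(R1)** Given $(\Pi,Y)$, the $X_p$ are independent, and the law of $X_p$ depends only on $(\Pi_p,Y_p)$.
- **(R2)** Given $\Pi_p$, the entries of $p$ are independent of all other entries. This follows by merging the other players into one.

For independent $\xi_i$ and any $G$, we have $\sum_iI(\xi_i;G)\le I((\xi_i)_i;G)$. We call this superadditivity. For a standard Gaussian vector $\xi$,

$$
\mathbb E\|\mathbb E[\xi|G]\|^2\ \le\ -\mathbb E\ln\det\mathrm{Cov}(\xi|G)\ \le\ 2I(\xi;G). \tag{12}
$$

The first inequality follows from the law of total variance and $1-t\le-\ln t$. The second holds because Gaussians maximize entropy for a given covariance.

### B. From a program to a protocol

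We combine the randomly shifted grid of [8] with time slicing in the manner of [7].

**Lemma 4.** *Fix a deterministic program and integers $s,m\ge1$. Its output is a function of $\Pi$ in each of the following protocols.*

1. *Each player holds at most $m$ entries, $L_0=0$, and $L\le B+2\mathcal E_c/s+2Da\,s^\nu/m$.*
2. *Each player holds at most $m$ entries, $L_0=B_u$, and $L\le B_u+2\mathcal E_c/s+2Da\,s^\nu/m$.*
3. *Each player holds at most one entry, $L_0=0$, and $L\le2\mathcal E_c$.*

*Proof:* Tile the chips by cubes of side $s$, with a uniformly random shift. Cells $u$ and $u'$ fall in different tiles with probability at most $\|u-u'\|_1/s$. By (3), there is a shift for which at most $\mathcal E_c/s$ operands, counted over all operations, lie outside the tile of the operation's first cell. Fix such a shift.

At any time, each tile is represented by one player who knows its cells. An operation is executed by the player of its first cell, who also holds its entry, if any. Each outside operand is sent to this player and then returned, using two private bits.

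Once a player has used $m$ entries, it sends the $s^\nu$ cells to a new player who takes over the tile. There are at most $2Da$ entries, so at most $2Da/m$ handovers occur. Each unused entry is given to a separate silent player.

For item 1, the BS is a player without entries, and radio bits are private. For item 2, uploads are public, so each player computes downloaded bits itself.

For item 3, give each entry its own player, and let one further player simulate the whole program. An operation on $\ell$ cells that names an entry requires $2\ell$ private bits. ∎

### C. The information carried by a protocol

We begin with independent entries, which is the case $W=0$. The score is then proportional to $Y^{\mathsf T}X$.

**Lemma 5.** *Let all entries be independent standard Gaussians, and put $J=\mathbb E\|\mathbb E[Y^{\mathsf T}X|\Pi]\|_F^2$.*

*(i) If each player holds at most $m\le b^2$ entries, then*
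$$
J\le C\big(bL+aL_0+(m-1)D\big).
$$

*(ii) If each player holds $D/N$ complete samples, then $J\le C(D/N+b)L$.*

*Proof:* Let $T_{pj}$ be the set of rows $l$ for which $p$ holds $x_{lj}$. Let $x^{pj}\in\mathbb R^D$ be column $j$ of $X$ with the rows outside $T_{pj}$ set to zero. Put $\bar x^{pj}=\mathbb E[x^{pj}|\Pi,Y]$. For $p\ne p'$, (R1) gives

$$
\mathbb E\langle Y^{\mathsf T}\bar x^{pj},Y^{\mathsf T}\bar x^{p'j}\rangle=\mathbb E\langle Y^{\mathsf T}x^{pj},Y^{\mathsf T}x^{p'j}\rangle=0 .
$$

Conditioning additionally on $Y$ can only increase $J$. Therefore

$$
J\le\sum_{p,j}\mathbb E\|Y^{\mathsf T}\bar x^{pj}\|^2. \tag{13}
$$

Let $p$ send $\ell_p$ bits. These bits and the entries of the other players determine $\Pi$. Hence, for every value $y$ of $Y$,

$$
I(X_p;\Pi\mid Y=y)\le\ell_p,\qquad\sum_j\mathbb E\big[\|\bar x^{pj}\|^2\mid Y=y\big]\le2\ell_p, \tag{14}
$$

where the second bound uses (12).

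Write $Y_T$ for the rows of $Y$ in $T$. By [21, Cor. 7.3.3],

$$
\Pr\big(\|Y_T\|_{\rm op}>\sqrt{|T|}+\sqrt b+t\big)\le2e^{-ct^2}. \tag{15}
$$

In case (ii), $T_{pj}$ does not depend on $j$ and has size $D/N$. The claim follows from (13)–(15).

In case (i), call column $j$ *light* for $p$ if $|T_{pj}|\le b$, and *heavy* otherwise. A player has at most $(m-1)/b\le b$ heavy columns.

*Light columns.* At most $b^2$ of the sets $T_{pj}$ are nonempty for a given $p$. By (14), (15), and a union bound, the light columns of $p$ contribute at most

$$
2\ell_p\,\mathbb E\max_{j\text{ light}}\|Y_{T_{pj}}\|_{\rm op}^2\le Cb\,\ell_p
$$

to (13). Their total is at most $CbL$.

For a heavy column $j$ and an output $i$, split $T_{pj}=T'\cup T''$, where $T'$ contains the rows for which $p$ also holds $y_{li}$. Coordinate $i$ of $Y^{\mathsf T}\bar x^{pj}$ splits accordingly. At the price of a factor two, we bound the two second moments separately.

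*Heavy columns, outputs held by the same player.* By Jensen's inequality, the part over $T'$ has second moment at most $|T'|$. Summing over $i$ gives at most the number of entries in $Y_p$. Summing over heavy $j$ and over $p$ gives at most

$$
\frac{m-1}{b}\cdot Db=(m-1)D .
$$

*Heavy columns, outputs held elsewhere.* We show that the inner product keeps most of its variance after conditioning. Arguments of this type appear in the two-party gap-Hamming problem [20]. A two-party bound for Gaussian inner products also appears in [14].

Let $\xi=(x_{lj})_{l\in T''}$, $\eta=(y_{li})_{l\in T''}$, and $k=|T''|$. Put

$$
\bar\xi=\mathbb E[\xi|\Pi,Y],\qquad\Sigma=\mathrm{Cov}(\xi|\Pi,Y),\qquad\Sigma'=\mathrm{Cov}(\eta|\Pi_p,Y_p).
$$

By (R1), $\Sigma$ is a function of $(\Pi_p,Y_p)$. Since $\mathbb E\langle\eta,\xi\rangle^2=k$,

$$
\begin{aligned}
\mathbb E\langle\eta,\bar\xi\rangle^2&=k-\mathbb E\,\eta^{\mathsf T}\Sigma\eta\ \le\ k-\mathbb E\,\mathrm{tr}(\Sigma\Sigma')\\
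&\le-\mathbb E\ln\det\Sigma-\mathbb E\ln\det\Sigma'\\
&\le2I(\xi;\Pi|Y)+2I(\eta;\Pi_p).
\end{aligned} \tag{16}
$$

The second line applies $1-t\le-\ln t$ to the eigenvalues of $\Sigma\Sigma'$. The third uses (12), together with $I(\eta;\Pi_p,Y_p)=I(\eta;\Pi_p)$, which follows from (R2).

For fixed $p$ and $i$, the vectors $\xi$ of different columns are disjoint parts of $X_p$. By superadditivity and (14), the first terms in the last line of (16) sum to at most $2bL$.

For fixed $p$ and $j$, the vectors $\eta$ of different outputs are disjoint parts of $Y_{T_{pj}}$. If $p$ sends or receives $\ell_p'$ private bits, then

$$
\sum_iI(\eta;\Pi_p)\le I(Y_{T_{pj}};\Pi_p)\le I(Y_{T_{pj}};\Pi_0)+\ell_p' .
$$

For fixed $j$, the sets $T_{pj}$ are disjoint, so $\sum_pI(Y_{T_{pj}};\Pi_0)\le L_0$. Also, $\sum_p\ell_p'\le2L$, and each player has at most $b$ heavy columns. The second terms in the last line of (16) therefore sum to at most $2aL_0+4bL$. Adding the three contributions proves (i). ∎

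When $W\ne0$, the entries are dependent and (R1) fails. We restore independence by conditioning on a small Gaussian component. Let $\mathcal I(W)$ be the trace of the Fisher information of $\Pi$ about $W$.

**Lemma 6.** *Suppose that a protocol satisfies (i) or (ii) of Lemma 5, and let $\Lambda$ be the corresponding bound on $J$. With $\rho=\|W\|_{\rm op}/\sqrt a$,*

$$
a\,\mathcal I(W)\le2\Lambda+C\rho Dd .
$$

*Proof:* The score of the full dataset is $Z^{\mathsf T}X/\sqrt a$. Hence

$$
a\,\mathcal I(W)=\mathbb E\|\mathbb E[Z^{\mathsf T}X|\Pi]\|_F^2\le Dd. \tag{17}
$$

This settles the case $\rho>1/2$.

For $\rho\le1/2$, put $\Theta=W/\sqrt a$. The covariance of a sample is

$$
\Gamma=\begin{pmatrix}\mathbf I&\Theta^{\mathsf T}\\ \Theta&\mathbf I+\Theta\Theta^{\mathsf T}\end{pmatrix},\qquad 0\preceq\Gamma-(1-\rho)\mathbf I\preceq3\rho\,\mathbf I .
$$

We may thus write, independently for each $l$,

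$$
(x_l,y_l)=\sqrt{1-\rho}\,(\tilde x_l,\tilde y_l)+v_l .
$$

Here $(\tilde x_l,\tilde y_l)$ is standard Gaussian, and $v_l$ is an independent centered Gaussian with covariance $\Gamma-(1-\rho)\mathbf I$.

For each fixed value of $v=(v_l)_l$, the bits $\Pi$ form a protocol on $(\tilde X,\tilde Y)$ with the same partition and message pattern. Lemma 5 gives

$$
\mathbb E\|\mathbb E[\tilde Y^{\mathsf T}\tilde X|\Pi,v]\|_F^2\le\Lambda .
$$

By Jensen's inequality, the same bound holds when we condition on $\Pi$ alone.

Since $z_l=y_l-\Theta x_l$ and $\|\Theta\|_F^2\le b\rho^2$, we have

$$
\mathbb E\|x_l-\tilde x_l\|^2\le C\rho a,\qquad\mathbb E\|z_l-\tilde y_l\|^2\le C\rho b .
$$

The matrices $z_lx_l^{\mathsf T}-\tilde y_l\tilde x_l^{\mathsf T}$ are independent and centered. Each has Frobenius norm at most

$$
\|z_l-\tilde y_l\|\,\|x_l\|+\|\tilde y_l\|\,\|x_l-\tilde x_l\| .
$$

A centered Gaussian vector $\zeta$ satisfies $\mathbb E\|\zeta\|^4\le3(\mathbb E\|\zeta\|^2)^2$. The Cauchy–Schwarz inequality therefore gives

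$$
\mathbb E\|Z^{\mathsf T}X-\tilde Y^{\mathsf T}\tilde X\|_F^2\le C\rho Dd .
$$

Substituting both bounds into the equality in (17) proves the lemma. ∎

### D. Proof of Theorem 1

Draw the weights independently with density $r^{-1}\cos^2(\pi w/2r)$ on $[-r,r]$, where $r=\pi\sqrt{2\epsilon}\le1$. This density has Fisher information $\pi^2/r^2=1/(2\epsilon)$.

Fix a deterministic program and a protocol whose bits determine its output. Each probability $\Pr_W(\Pi=\pi)$ is smooth in $W$, and is either positive everywhere or identically zero. The van Trees inequality [22], applied to each weight and averaged, gives

$$
\frac1d\,\mathbb E\|\hat W-W\|_F^2\ge\Big(\frac{\mathbb E\,\mathcal I(W)}{d}+\frac1{2\epsilon}\Big)^{-1}.
$$

Average over the random choice of the program. By convexity and (2),

$$
\mathbb E\,\mathcal I(W)\ge\frac{d}{2\epsilon}. \tag{18}
$$

Together with (17), this also proves the requirement $D\ge a/(2\epsilon)$ stated in Section III.

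The weights are independent, centered, and bounded by $r$. Hence $\mathbb E\|W\|_{\rm op}\le Cr(\sqrt a+\sqrt b)$ [21, Thm. 4.4.5], and $\mathbb E\rho\le C\sqrt\epsilon$. Lemma 6, (18), and $D\le\kappa a/\epsilon$ yield

$$
\frac{ad}{2\epsilon}\le2\,\mathbb E\Lambda+C\kappa\sqrt\epsilon\,\frac{ad}{\epsilon}.
$$

If $c_0$ in Assumption 1 is small enough, it follows that

$$
\mathbb E\Lambda\ge\frac{ad}{8\epsilon}=\frac{b}{8}\cdot\frac{a^2}{\epsilon}. \tag{19}
$$

Every bound on $\Lambda$ below is affine in the energy and the bit counts, so it passes to their expectations.

*Proof of (5).* Put $\delta=c_1/\kappa$, with $c_1\le1$ a small absolute constant. Suppose first that $\delta b\ge1$, and choose

$$
m=\lceil\delta b^2\rceil\le b^2,\qquad s=\lfloor(\delta b)^{2/\nu}\rfloor\ge1 .
$$

Then $s^\nu/m\le\delta$ and $(m-1)D\le\delta Dd$. Item 1 of Lemma 4 and Lemma 5(i) give

$$
\mathbb E\Lambda\le Cb\Big(B+\frac{\mathcal E_c}{s}\Big)+C\delta Dd .
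$$

The last term is at most $Cc_1ad/\epsilon$, which is below $ad/(16\epsilon)$ for small $c_1$. By (19),

$$
B+\frac{\mathcal E_c}{s}\ge c\,\frac{a^2}{\epsilon}.
$$

Item 2 of Lemma 4 gives the same inequality with $(a/b)B_u$ in place of $B$. Since $s\ge c(1+b/\kappa)^{2/\nu}$, we obtain (5).

If $\delta b<1$, then $1+b/\kappa\le1+1/c_1$. Item 3 of Lemma 4 and Lemma 5(i) with $m=1$ give $\mathbb E\Lambda\le Cb\,\mathcal E_c$. Again, (19) implies (5).

*Proof of (6).* Take the devices as players and make all uploads public. Lemma 5(ii) and (19) give

$$
B_u\ge c\,\frac{ad/\epsilon}{D/N+b}\ge c\min\Big\{\frac{Nd}{\kappa},\frac{a^2}{\epsilon}\Big\}.
$$

Finally, let $W$ be uniform on $[-1,1]^{b\times a}$. Given the program, $\hat W$ is a function of the uploaded bits. By (2) and the Gaussian maximum-entropy bound,

$$
B_u\ln2\ \ge\ I(W;\hat W)\ \ge\ d\ln2-\frac d2\ln(2\pi e\epsilon)\ \ge\ c\,d\log\frac1\epsilon .
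$$

Averaging the last two bounds on $B_u$ proves (6). ∎
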